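# How much feedback does the shortest experiment need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shortest experiment for linear system identification, due to Camlibel, van Waarde and Rapisarda, chooses its inputs one at a time from the measured data. We ask how few open-loop batches of inputs can guarantee the same length. The data are exact, the design is deterministic, and the system is minimal, with lag at most $L$, order at most $N$ and an unknown initial state. For fixed numbers of inputs and outputs, we determine the worst-case number of batches up to a constant factor. With one or two outputs it is logarithmic in $\min(L,N)$. With three or more outputs there is an additional linear term, which for $L=N$ is proportional to the length of the experiment. For single-input single-output systems we determine the number to within one.

## 1. Introduction

*Background*: The fundamental lemma of Willems et al. [1] provides inputs that are chosen in advance and identify every minimal system of bounded complexity. Van Waarde [2] showed that fewer samples suffice when inputs may depend on past outputs. Using the informativity conditions of [3], Camlibel, van Waarde and Rapisarda [4] then reached the least possible length. For a system with $m$ inputs, $p$ outputs, lag $\ell\le L$ and order $n\le N$, this length is
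$$T=L^a+(L^a+1)m+n,\qquad L^a=\min(L,N-n+\ell).\tag{1}$$

The method of [4] requires a measurement and a rank computation between essentially any two consecutive inputs. Often it is easier to load a batch of inputs, run it in open loop, and inspect the outputs afterwards. This raises the following question.

> How many batches are needed to guarantee an informative experiment of the shortest length $T$?

*Contributions*: Let $\mathcal B$ be the least worst-case number of batches of a deterministic design with exact data, and put
$$K=\min(L,N),\qquad k_0=\min(L,\lceil N/p\rceil).$$

- For fixed $m$ and $p$, we prove that $\mathcal B=\Theta(\log(K+1))$ if $p\le2$, whereas $\mathcal B=\Theta(\log(K+1)+K-k_0)$ if $p\ge3$.
- For $m=p=1$, we prove that $\mathcal B-1$ equals $\log_2(K+1)$ rounded up or down.
- If only the lag is constrained ($N\ge pL$) and $L\ge(m+2)^2$, we prove that $\mathcal B=\Theta(p\log L)$, with constants depending only on $m$.

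The unknown depth $L^a$ lies in $[k_0,K]$. The linear term is therefore the price of adapting the depth of the Hankel matrix, which is the feature that distinguishes [4] from [2].

*Relation to previous work*: Designs with a single batch are studied in [5, 6, 7], and step-by-step designs in [2, 4]. Counting batches is customary in learning theory, for instance in [8]. We know of no earlier bounds of this kind for the length (1). Lemma 2 below is a variant of the length-change rule in the Berlekamp–Massey algorithm [9] and is related to recursive exact modeling [10]. The idea of modifying a system along a left kernel vector of its data is used in [3].

*Outline*: Sections 2 and 3 contain preliminaries, and Section 4 states the problem. Section 5 constructs batch designs. Section 6 proves lower bounds and the main theorem. Examples, a comparison and conclusions follow in Sections 7–9.

## 2. Notation and preliminaries

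Intervals consist of integers, and $m,p,L,N\ge1$. We write
$$T_k(n)=k+(k+1)m+n.$$
A matrix without rows or columns has rank zero. A matrix without columns has full column rank.

### 2.1. Hankel matrices

Let $w(\tau)=(u(\tau),y(\tau))\in\mathbb R^{m+p}$. The *data at time $t$* are $w(0),\dots,w(t-1)$. The *window of depth $k$ ending at $\tau$* is $(w(\tau-k),\dots,w(\tau))$, and its blocks have *positions* $0,\dots,k$.

The columns of $H_{k,t}$ are the windows of depth $k$ ending at $k,\dots,t-1$. Deleting the outputs at position $k$ gives $G_{k,t}$. We set $\operatorname{rank}H_{-1,t}=0$. If $H_{k,t}$ has full column rank, then so does $H_{k+1,t}$.

### 2.2. Laws and indices

A polynomial row $r(z)=r_0+\dots+r_kz^k$ acts on windows of depth $k$ through its coefficients. The value is called the *residual*. Degrees are formal, so $r_k=0$ is allowed. The output part of $r_k$ is the *head* of $r$. We call $r$ a *law of degree $k$* of the data if it annihilates $H_{k,t}$.

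The heads of the laws of degree $k$ form a subspace of $\mathbb R^p$ of codimension
$$\delta_{k,t}=\operatorname{rank}H_{k,t}-\operatorname{rank}G_{k,t}.$$
These subspaces increase with $k$, because $zr$ is a law whenever $r$ is. Hence there are unique *data indices* $d_1(t)\ge\dots\ge d_p(t)\ge0$ with
$$\delta_{k,t}=\#\{i: d_i(t)>k\},$$
and there are laws of degrees $d_1(t),\dots,d_p(t)$ with independent heads. We put $n_t=\sum_i d_i(t)$.

### 2.3. Models

A *model* is a real $p\times(m+p)$ polynomial matrix $R$ such that:

- its $i$th row $r_i$ has degree $\nu_i$, and its head is the $i$th unit vector;
- $R(\lambda)$ has full row rank for every $\lambda\in\mathbb C$.

Its *trajectories* are the sequences for which every $r_i$ is a law. By the observer-form realization of a left coprime matrix fraction [11, Ch. 6], they are the input-output trajectories of a minimal system with observability indices $\nu_i$. This system has order $n=\sum\nu_i$ and lag $\max\nu_i$.

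Consider a window whose depth is at least the lag. The inputs, and the entries $y_i$ at positions below $\nu_i$, can be chosen freely and determine the other entries linearly. We call the corresponding rows of a Hankel matrix the *free rows*.

## 3. Recap of the shortest experiment

A system $x(t+1)=Ax(t)+Bu(t)$, $y(t)=Cx(t)+Du(t)$ is *admissible* if it is controllable and observable, with order $n\le N$ and lag (observability index) $\ell\le L$. Since $\ell\le n\le p\ell$, we have $k_0\le L^a\le K$.

Data are *informative* if all admissible systems that can generate them are isomorphic. Data with zero input are never informative.

**Proposition 1** ([3, Thms. 8 and 9]). *Consider data with nonzero input, generated by an admissible system. The least order of a system explaining them is $n_t$, and every explaining system of this order has lag $d_1(t)$. The data are informative if and only if*
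$$\operatorname{rank}H_{k,t}=(k+1)m+n_t\quad\text{for }k=\min(L,N-n_t+d_1(t)).$$
*In that case $n_t=n$ and $d_1(t)=\ell$.*

An explaining system of order $n'$ gives $\operatorname{rank}H_{k,t}\le(k+1)m+n'$. It follows that informativity is equivalent to
$$\operatorname{rank}H_{L^a,t}=(L^a+1)m+n.\tag{2}$$
Thus at least $T$ samples are needed, and the first $T$ samples are informative exactly when $H_{L^a,T}$ has full column rank. The procedure of [4] always achieves this.

The data indices are bounded by the correspondingly ordered observability indices of the system. Equality holds for informative data, because then $n_t=n$.

## 4. Formal problem statement

A *batch design* is a map that assigns a nonempty finite input sequence, called a *batch*, to each finite data record. Starting from the empty record, the batch is applied, its outputs are appended to the record, and the map is evaluated again. A trajectory obtained in this way from some initial state is a *run*.

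A design is *shortest* if the first $T$ samples of every run of every admissible system are informative. Here $T$ is the value (1) for that system. The *cost* of a design is the largest number of batches starting before time $T$ in any such run.

**Problem 1.** *Determine the least cost $\mathcal B$ of a shortest design.*

The last batch may extend beyond $T$, which only strengthens the lower bounds. The designs in Theorems 6 and 7(b) end exactly at $T$.

## 5. Batch experiment design

### 5.1. The effect of one sample

Let $\gamma_t$ be the least $k\le t$ with $\operatorname{rank}G_{k,t+1}>\operatorname{rank}G_{k,t}$, or $t+1$ if there is none. Define $\alpha_t$ in the same way using $H$. If a new column depends on the earlier columns, so do its truncations. Hence the rank of $G$ increases at all depths in $[\gamma_t,t]$, and similarly for $H$.

For $k\ge\ell$, the matrices $G_{k,t}$ and $H_{k,t}$ have equal rank. A design is therefore shortest if and only if $\gamma_\tau\le L^a$ for all $\tau<T$. Moreover, if $\gamma_\tau\le L^a$ for all $\tau<t$, then $t\le T$.

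**Lemma 2.** *We have $\alpha_t\le\gamma_t$ and $\gamma_{t+1}\le\alpha_t+1$. From time $t$ to $t+1$, the number $\delta_{k,t}$ increases by one if $\alpha_t\le k<\gamma_t$ and is otherwise unchanged. Thus the data indices are unchanged if $\alpha_t=\gamma_t$. Otherwise one index equal to $\alpha_t$ is replaced by $\gamma_t$.*

*Proof.* Column by column, $G_{k,t+1}$ is a truncation of $H_{k,t+1}$, which is a truncation of $G_{k+1,t+2}$. This gives the inequalities. The rest follows from the definitions of $\delta_{k,t}$ and $d_i(t)$. ∎

The rank test of [4] concerns the number
$$s_{k,t}=m+\operatorname{rank}H_{k-1,t}-\operatorname{rank}G_{k,t}.$$
The matrix $G_{k,t}$ arises from $H_{k-1,t}$ by deleting the last column and adding $m$ rows, so $0\le s_{k,t}\le m+1$. We call depth $k$ *saturated* at time $t$ if $s_{k,t}=0$. Let $U_{k,t}$ be the number of unsaturated depths in $[0,k]$, and let
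$$S_{k,t}=\sum_{l=0}^k s_{l,t}=(k+1)m+\sum_{0\le l<k}\delta_{l,t}-\operatorname{rank}G_{k,t}.\tag{3}$$

**Lemma 3.**

*(a) Depth $k$ is saturated at time $t$ if and only if $\gamma_t>k$ for every choice of $u(t)$. In that case all smaller depths are saturated.*

*(b) A depth $k$ that is saturated at time $t$ is saturated at every $\tau\ge t$ with $\gamma_\tau>k$. It is saturated at $t+1$ if $\alpha_t>k$.*

*(c) If a depth $k\ge\ell$ is saturated, then $\operatorname{rank}H_{k,t}=(k+1)m+n$. In particular, saturation of depth $L^a$ implies informativity.*

*Proof.* (a) Both conditions fail for $k>t$. For $k\le t$, saturation means that every left kernel vector of $G_{k,t}$ is a left kernel vector of $H_{k-1,t}$ padded with zeros. These are exactly the left kernel vectors that also annihilate the next column for every $u(t)$.

(b) By (a), saturation means that $\operatorname{im}G_{k,t}$ contains all vectors supported on the last input, as well as the next column for one value of $u(t)$. The first property persists in time, which proves the first claim. If $\alpha_t>k$, neither rank in $s_{k,t}$ changes.

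(c) By observability, the columns of $G_{k,t}$ are the images of the vectors $(x(\tau-k),u(\tau-k),\dots,u(\tau))$ under an injective linear map. These vectors are states of the true system preceded by $k+1$ delays, which is controllable. By (a), their span contains the input directions and is invariant. It is therefore the whole state space. ∎

### 5.2. Choosing several inputs at once

Fix $t\ge k$ and $i\ge0$. Let $M_i$ be obtained from $G_{k,t+i+1}$ by deleting the outputs at all positions $\ge k-i$. This matrix contains only outputs known at time $t$. Its rank, as a function of $u(t),\dots,u(t+i)$, is maximal outside a proper algebraic set.

**Lemma 4.** *Let the inputs maximize $\operatorname{rank}M_i$. If $\gamma_{t+i}>k$ for some values of the unseen outputs, then $i\ge U_{k,t}$ and*
$$\operatorname{rank}G_{k,t}+i\ \ge\ (k+1)m+\sum_{0\le l<k-i}\delta_{l,t}.\tag{4}$$
*In particular, $(p+1)i\ge S_{k,t}$.*

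*Proof.* There is a vector $c$ with last entry one and $M_ic=0$. Suppose that a left kernel vector $\rho$ of $M_i$ has a nonzero input coefficient $\eta$ at a position $l\ge k-i$. Take $l$ maximal.

Add $\varepsilon\eta^\top$ to $u(t+i-k+l)$, which is one of the inputs being chosen. This changes $M_i$ into $M_i+\varepsilon E$. The modified input occurs at position $l$ in the last column, and only at larger positions in the other columns. Hence $\rho Ec=\|\eta\|^2\ne0$. Thus $E$ maps a kernel vector of $M_i$ outside $\operatorname{im}M_i$, and the rank increases for small $\varepsilon\ne0$. This contradicts maximality.

It follows that the input rows at positions $\ge k-i$ are independent modulo the other rows. If $i>k$, this gives $\operatorname{rank}M_i=(k+1)m$, and clearly $i\ge U_{k,t}$.

If $i\le k$, the other rows form $H_{k-i-1,t}$. Adding the input rows at position $k-i$ and removing the dependent last column gives $G_{k-i,t}$. So depth $k-i$ is saturated, and $i\ge U_{k,t}$. By (3) with $S_{k-i,t}=0$,
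$$\operatorname{rank}M_i=im+\operatorname{rank}G_{k-i,t}=(k+1)m+\sum_{0\le l<k-i}\delta_{l,t}.$$

In both cases $\operatorname{rank}M_i\le\operatorname{rank}G_{k,t}+i$, since the last column is dependent. This proves (4). The last claim follows from (3) and $\delta_{l,t}\le p$. ∎

The lemma leads to the following subroutine, which may be called at any time $t\ge k$.

> **procedure** Saturate($k$)
> 1. If $S_{k,t}=0$, return.
> 2. Set $j=\max\big(U_{k,t},\lceil S_{k,t}/(p+1)\rceil\big)$.
> 3. Choose $u(t),\dots,u(t+j-1)$ to maximize the ranks of $M_0,\dots,M_{j-1}$.
> 4. Apply this batch, read the outputs, set $t\leftarrow t+j$, and go to 1.

By Lemma 4, every input it applies satisfies $\gamma_\tau\le k$, whatever the outputs are. However, $S_{k,t}$ can increase, because the data indices can jump. To measure progress at a time $\tau$ when an input is applied, put
$$h=k+1-\gamma_\tau,\qquad \sigma=1+\frac{S_{k,\tau}-h}{p+1},\qquad v_i=\max(k+1-d_i(\tau),0),$$
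$$\Phi=\sum_{i=1}^p\ln(v_i+\sigma)+(p+1)\ln\sigma+\tfrac12\ln(h+\sigma).$$
Since $1\le h\le U_{k,\tau}\le S_{k,\tau}$, we have $1\le\sigma\le S_{k,\tau}$. With $\kappa=12p+9$, it follows that
$$0\le6\Phi\le \kappa\ln(k+1+\sigma).\tag{5}$$

**Lemma 5.** *Between the starts of two consecutive batches of one call of Saturate($k$), $\Phi$ decreases by at least $1/6$. Hence a call uses at most $1+\kappa\ln((m+2)(k+1))$ batches.*

*Proof.* Put $\zeta=h+\sigma$. By Lemma 2 and (3),
$$S_{k,\tau+1}=S_{k,\tau}+\gamma_\tau-\alpha_\tau-1.$$
One time step therefore consists of three moves.

1. If $\alpha_\tau<\gamma_\tau$, then $h$ is exchanged with a larger $v_i$, equal to $k+1-\alpha_\tau$.
2. The number $h$ decreases by one.
3. The number $h$ increases by $x=\alpha_\tau+1-\gamma_{\tau+1}\ge0$, and $\sigma$ decreases by $x/(p+1)$.

In the first two moves, $\Phi$ decreases by half the absolute change of $\ln\zeta$. Perform the third move continuously. Then $0\le d\zeta\le dx$ and
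$$d\Phi\le-\frac{dx}{\sigma}+\frac{d\zeta}{2\zeta}\le-\frac{d\zeta}{2\zeta}.$$
So $\Phi$ decreases by at least half the total variation of $\ln\zeta$.

A batch of length $j$ starts with a value $\zeta_0\le3j$. If $Z$ is the maximum of $\zeta$ during its moves, the total variation is at least
$$\ln\frac Z{\zeta_0}+\frac jZ\ \ge\ \ln\frac Z{\zeta_0}+\frac{\zeta_0}{3Z}\ \ge\ \frac13 .$$
The last claim follows from (5) and $\sigma\le(m+1)(k+1)$. ∎

### 5.3. The designs

> **procedure** BatchExperiment($L,N$)
> 1. Set $k=k_0$. Apply one batch of $T_k(0)$ inputs whose square Hankel matrix of depth $k$ is nonsingular.
> 2. Call Saturate($k$).
> 3. If the data are informative (Proposition 1), stop. Otherwise set $k\leftarrow k+1$ and go to 2.

In Line 1 one can apply the $i$th unit vector at time $i(k+1)-1$ for $i\in[1,m]$, and zero otherwise.

**Theorem 6.** *BatchExperiment($L,N$) stops at time $T$ with informative data. The number of batches is at most*
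$$2+\kappa\ln(2k_0+2)+(K-k_0)\big(1+\kappa\ln(m+2)\big).$$

*Proof.* By Lemma 3(c), $k$ never exceeds $L^a$. All inputs thus satisfy $\gamma_\tau\le L^a$, and the procedure stops at $T$.

After Line 1 we have $S_{k_0,t}\le pk_0$. So the first call, if it applies any input, starts with $6\Phi\le\kappa\ln(2k_0+2)$.

Suppose the depth increases from $k$ to $k+1$. Since $H_{k,t}$ has full column rank, the new depth is unsaturated. All smaller depths are saturated, so the new call starts with $h=1$ and $\sigma\le m+1$. Its initial potential satisfies
$$6\Phi\le6\sum_i\ln(v_i+1)+\kappa\ln(m+2),$$
where the $v_i$ refer to the old depth. Data indices only increase, so the first term is at most the value of $6\Phi$ at the start of the preceding batch of Saturate. If there was no such batch, it is at most $\kappa\ln(2k_0+2)$.

There are at most $K-k_0$ increases of the depth. Summing the decreases of $\Phi$ from Lemma 5 gives the bound. ∎

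For one output the constants can be sharpened. For two outputs the linear term can be removed.

**Theorem 7.**

*(a) If $p=1$, then $\mathcal B\le1+\lceil\log_2(K+1)\rceil$.*

*(b) If $p=2$, then $\mathcal B\le m+5+99\ln((m+2)(K+1))$.*

*Proof.* (a) Here $L^a=k_0=K$. Start with Line 1 of BatchExperiment. At each later batch start $t$, put $\Delta=T_K(K)-t$ and apply $\lceil\Delta/2\rceil$ inputs that maximize the ranks of the matrices $M_i$. Initially $\Delta=K$, and each batch replaces $\Delta$ by $\lfloor\Delta/2\rfloor$. Time $T_K(K)\ge T$ is therefore reached with the stated number of batches.

Suppose that $\tau=t+i<T$ is the first time with $\gamma_\tau>K$, where $t$ is the start of its batch. Then $2i<\Delta$, and (4) gives
$$\tau\ge T_K\big(\min(d_1(t),K-i)\big).$$
If $d_1(t)\ge K-i$, this reads $2i\ge\Delta$, which is false. So $d_1(t)+i<K$ and $\tau\ge T_K(d_1(t))$.

If $d_1$ changed between $t$ and $\tau$, Lemma 2 would give $\gamma_\tau\le d_1(t)+i<K$. Thus $d_1(\tau)=d_1(t)$. As $G_{K,\tau}$ has full column rank, (3) yields $S_{K,\tau}\le0$. The data at time $\tau<T$ are then informative, a contradiction.

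(b) Let $\nu_1\ge\nu_2$ be the true observability indices, so that $L^a=\min(L,N-\nu_2)$. Execute Lines 1 and 2 once, ending at time $t_1$. Unless the data are informative, we have $L^a>k_0$, and hence $k_0=\lceil N/2\rceil$. We claim that
$$\text{if depth }k_0\text{ is saturated at }\tau\text{ and }d_1(\tau)>k_0,\text{ then }d_2(\tau)=\nu_2.\tag{6}$$
Indeed, $\gamma_\tau>k_0$. If $\alpha_\tau\le k_0$, both indices would exceed $k_0$ at time $\tau+1$, contradicting $n_{\tau+1}\le N$. Hence $\alpha_\tau>k_0$, the hypothesis of (6) persists, and $d_2$ is unchanged. Continuing until the data are informative proves (6).

*An intermediate stage.* This stage is needed only if $d_1(t_1)\le k_0$. Put
$$k=\min(L,N-d_2(t_1))\ge L^a,\qquad j=k-k_0,\qquad t_2=T_k(n_{t_1}).$$
Saturation and (3) give $t_1\ge T_{k_0}(n_{t_1})$, so $t_2-t_1\le(m+1)j$.

Two laws of degrees $d_1(t_1),d_2(t_1)$ with independent heads predict the response to any future input. Compute inputs for $[t_1,t_2-1]$ that successively minimize $\gamma_\tau$ along the predicted trajectory. Split them into at most $m+1$ batches of length at most $j$. Apply these batches, and end the stage after the first one that contains a wrong prediction.

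While the predictions are correct, the indices are constant and depth $k_0$ stays saturated. By Proposition 1, such data are not informative before $t_2$. Lemma 3 therefore gives $\gamma_\tau\le L^a$ up to and including the time $\theta$ of the first wrong prediction. If there is none, $H_{k,t_2}$ has full column rank and the data at $t_2$ are informative.

Otherwise $\alpha_\theta\le k_0<\gamma_\theta$, so $d_1>k_0$ after time $\theta$. Suppose that $\gamma_\tau>L^a$ at a later time $\tau$ of the same batch. Lemma 2 gives $\gamma_\tau\le k_0+j-1<k$. Hence $L^a<k$, and so $\nu_2>d_2(t_1)$. By Lemma 3(b) and (6), $d_2(\tau)=\nu_2$. Thus $\alpha_{\tau'}=d_2(t_1)$ for some $\tau'\in[\theta,\tau-1]$, and
$$\gamma_\tau\le d_2(t_1)+j\le N-k_0\le k_0,$$
a contradiction.

*The final stage.* Now $d_1>k_0$. Call Saturate($k_0$). By (6), $L^a$ is then known, and $t\ge T_{k_0}(0)>N\ge L^a$. Call Saturate($L^a$). All inputs have satisfied $\gamma_\tau\le L^a$, and the final data are informative.

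We have used one initial batch, at most $m+1$ intermediate batches and three calls of Saturate. Lemma 5 with $\kappa=33$ gives the bound. ∎

## 6. Lower bounds

Fix a shortest design. We show that its batches cannot pass certain times. We then repeatedly replace the system by a larger one that explains the same past, forcing a new batch each time.

For a run and a time $t$, let $t^+>t$ be the first batch start after $t$. Both $t^+$ and the inputs before $t^+$ are determined by the data at time $t$.

### 6.1. Critical depths

A polynomial row $\xi$ is *independent of* a model $R$ if $R$ and $\xi$ together have rank $p+1$ over $\mathbb R(z)$. Since $R$ has a polynomial right inverse, a dependent row is a polynomial combination of the rows of $R$. Hence $\xi$ is independent as soon as it has a nonzero residual on some trajectory of $R$.

**Lemma 8.** *Let $\xi$ be independent of a model $R$, with degree $j>\nu_a$ and zero head. There is a finite set $\mathcal Z\subset\mathbb C$ with the following property. If $f$ is real and monic of degree $j-\nu_a$ with no roots in $\mathcal Z$, then replacing $r_a$ by $fr_a-\varepsilon\xi$ gives a model for all small $\varepsilon\neq0$.*

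*Proof.* Let $\mathcal Z$ be the set where $R(\lambda)$ and $\xi(\lambda)$ together have rank less than $p+1$. Outside $\mathcal Z$, the new matrix has full row rank because $\varepsilon\ne0$. On $\mathcal Z$, it has full row rank for $\varepsilon=0$ and hence for small $\varepsilon$. The heads are unchanged. ∎

We call this operation *raising output $a$ to index $j$ along $\xi$*. If $\xi$ is a law of data generated by $R$, the new model also generates those data. Moreover, $\xi$ remains independent of the new model.

Let $\mathcal F(g,k)$ be the set of models of lag at most $k$ whose rows $i>g$ are the equations $y_i=0$. Call $(g,k)$ *critical* in each of the following cases:

1. $g=1$ and $k=K$;
2. $g=p$, $k=L$ and $N\ge pL$;
3. $g=1$, $p\ge3$ and $N/p\le k\le\min(L,N/2)$.

In each case, all models in $\mathcal F(g,k)$ are admissible and have $L^a\ge k$. The third case of the next lemma is where three outputs are needed.

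**Lemma 9.** *Let $(g,k)$ be critical. For every run of a model $R\in\mathcal F(g,k)$ of order $n$, the matrix $H_{k,T_k(n)}$ has full column rank.*

*Proof.* In the first two cases $L^a=k$, and the claim holds because the design is shortest.

Suppose it fails in the third case. The free rows form a singular square matrix, so some nonzero law $\xi$ of degree $k$ is supported on them. It has zero head and is independent of $R$. Raise output 1, if necessary, and then output 2 to index $k$ along $\xi$.

The equation $y_2=0$ is a law of the data and is independent of the new model. Regarded as a law of any positive degree, it has zero head. Since $0\le N-2k\le(p-2)k$, we can raise some of the outputs $3,\dots,p$ along it so that their indices are at most $k$ and sum to $N-2k$.

The resulting model has order $N$ and lag $k$, so it is admissible with $L^a=k$. One of its runs begins with the same $T_k(n)$ samples. For that run, $H_{L^a,T}$ has dependent columns. This contradicts the assumption that the design is shortest. ∎

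### 6.2. A time that no batch can pass

**Lemma 10.** *Let $(g,k)$ be critical, and let $R\in\mathcal F(g,k)$ have order $n$ and lag $\nu=k-b$ with $b\ge1$. Consider a run $w$ and a time $t\le T_k(n)-b-1$ at which $H_{k-1,t}$ has full column rank. Then $t^+\le T_k(n)$.*

*Proof.* Put $s=T_k(n)$ and suppose that $t^+>s$. Then $u(0),\dots,u(s)$ are fixed by the data at time $t$. Choose $a\le g$ with $\nu_a=\nu$. By Lemma 9, the square matrix $W$ of free rows of $H_{k,s}$ is nonsingular. We construct a model in $\mathcal F(g,k)$ that violates Lemma 9.

*Step 1: there is a time $\theta\in[t,s-b-1]$ with $\gamma_\theta>\nu$.* Otherwise Lemma 2 gives $\gamma_\tau\le k-1$ throughout $[t,s-2]$. Then $H_{k-1,s-1}$ has full column rank $(k+1)m+n$. But its rank is at most $km+n$.

*Step 2: a continuation with a dependent column.* Define $w'$ on $[0,s]$ with the same inputs as $w$. Keep the outputs up to time $\theta$, except that $\varepsilon\ne0$ is added to $y_a(\theta)$. Then follow $R$ up to time $s-b-1$. This determines the free rows of $H_{k,s+1}(w')$.

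For small $\varepsilon$, the perturbed matrix $W'$ is nonsingular. So these rows annihilate a unique vector $c$ with last entry one. At times $s-b,\dots,s$, choose $y'_a$ successively so that its rows at positions $\nu,\dots,k$ also annihilate $c$. Let the other outputs follow their rows of $R$.

The window $H_{k,s+1}(w')c$ has zero free entries and zero $a$th output, and it satisfies every $r_i$ with $i\ne a$. Hence it is zero, and the last column of $H_{k,s+1}(w')$ is dependent. Note also that $w'\to w$ on $[0,s]$ as $\varepsilon\to0$. From now on, all data matrices refer to $w'$.

*Step 3: depth $k$ is unsaturated at time $s$.* The perturbation leaves $\gamma_\theta$ unchanged and violates $r_a$. Thus $\alpha_\theta\le\nu<\gamma_\theta$, and so $\delta_{\nu,s}\ge1$. Nonsingularity of $W'$ gives $\operatorname{rank}G_{\nu,s}\ge(\nu+1)m+n$. If all depths up to $k$ were saturated, then
$$\operatorname{rank}G_{k,s}\ge bm+\operatorname{rank}H_{\nu,s}\ge(k+1)m+n+1,$$
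which exceeds the number of columns.

So the next column of $G_{k,s}$ is independent for some value of $u(s)$, although it is dependent for the actual value. Consequently there is a law $\xi$ of degree $k$ with zero head and nonzero leading input coefficient.

*Step 4: a model that generates $w'$.* Let $V$ be the space of laws of degree $k$ of $w'$ whose head is a multiple of the $a$th unit vector. These laws are the same at times $s$ and $s+1$. Write $R[\rho]$ for $R$ with row $a$ replaced by $\rho$.

Since $W'$ is nonsingular, any row of degree $k$ becomes a law after a unique correction on the free positions. This gives $\rho_0,\rho_1\in V$ that tend to $r_a$ and $z^br_a$ as $\varepsilon\to0$. The determinant of the output part of $R[\rho_1]$ is monic of degree $n+b$, and its roots stay in a fixed closed disc. On that disc, $R[\rho_0]$ has full row rank for small $\varepsilon$. Fix such an $\varepsilon$.

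For $\lambda\in\mathbb C$, let $V_\lambda$ consist of the $\rho$ in the complexification of $V$ for which $R[\rho](\lambda)$ loses rank. We have shown that each $V_\lambda$ is a proper subspace. The rows of $R[\rho_1]$ and $\xi$ have independent leading coefficients. Hence $V_\lambda$ has codimension at least two for all but finitely many $\lambda$.

The algebraic set $\{(\rho,\lambda):\rho\in V_\lambda\}$ therefore has dimension less than $\dim V$, and its projection lies in a proper algebraic set. Choose a real $\rho\in V$ outside this set with nonzero head, and normalize the head.

Then $R[\rho]\in\mathcal F(g,k)$ has order $n+b$, and $w'$ is the beginning of one of its runs. Since $s+1\le T_k(n+b)$, Step 2 contradicts Lemma 9. ∎

### 6.3. Forcing further batches

To apply Lemma 10 again, we must restore its rank hypothesis. We do so by adding weakly coupled modes, each of which removes one kernel dimension.

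**Lemma 11.** *Let $w$ be a trajectory of a model $R$ of lag at most $j$, with $\nu_a<j$, and suppose that $H_{j-1,t}$ has full column rank. Let $t'\ge t$ and $l\ge j-1$. Output $a$ can be raised to index $j$ so that the new model has a trajectory $w'$ with the same inputs, the same data at time $t$, and*
$$\dim\ker H_{l,t'}(w')\le\max\big(0,\ \dim\ker H_{l,t'}(w)-(j-\nu_a)\big).$$

*Proof.* If $t\ge j$, put $\theta=t$ and choose $\xi$ with $\xi H_{j-1,t}=(0,\dots,0,1)$. Regard $\xi$ as a row of degree $j$ with zero leading coefficient. It is a law at time $t$, and has residual one on the window ending at $\theta$. If $t<j$, put $\theta=j-1$ and let $\xi$ be the row of degree $j$ that selects the first input at position zero. In both cases $\xi$ is independent of $R$.

Raise output $a$ along $\xi$, using a polynomial $f$ whose real roots are chosen below. Let $w'$ agree with $w$ up to time $\theta$, except that $\varepsilon$ is added to $y_a(\theta)$. Afterwards let it follow the new model with the same inputs. By the choice of $\xi$ and $\theta$, this is a trajectory of the new model. Each of its samples tends to that of $w$ as $\varepsilon\to0$.

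For a root $\lambda$ of $f$, let $x_\lambda(\tau)$ be the residual of
$$\varepsilon^{-1}\frac{f(z)}{z-\lambda}\,r_a(z)$$
on the window of $w'$ ending at $\tau$. This row has degree $j-1$. Hence $(x_\lambda(l),\dots,x_\lambda(t'-1))$ lies in the row space of $H_{l,t'}(w')$. We have $x_\lambda(\tau)=0$ for $\tau<\theta$, $x_\lambda(\theta)=1$, and
$$x_\lambda(\tau)=\lambda x_\lambda(\tau-1)+e(\tau)\qquad(\tau>\theta),$$
where $e$ is the residual of $\xi$ on $w'$. For $\tau\ge\theta$, the limit $x^0_\lambda(\tau)$ as $\varepsilon\to0$ is thus a monic polynomial in $\lambda$ of degree $\tau-\theta$. Its coefficients do not depend on $f$.

Index the entries of a nonzero $c\in\ker H_{l,t'}(w)$ by the end times of the windows. Its last nonzero entry has index at least $\theta$, because $H_{l,t}$ has full column rank and $l\ge j-1$. So $\sum_\tau c_\tau x^0_\lambda(\tau)$ is a nonzero polynomial in $\lambda$.

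We can therefore choose the $j-\nu_a$ roots one at a time, outside $\mathcal Z$, so that appending each row $x_\lambda^0$ to $H_{l,t'}(w)$ reduces the remaining kernel whenever it is nonzero. The claim follows for small $\varepsilon$ by lower semicontinuity of the rank. ∎

**Lemma 12.** *Let $(g,k)$ be critical. Put $\mu=m+1$ if $g=1$, and $\mu=m+2$ otherwise. Let $R\in\mathcal F(g,k)$ have order $n$, with its first $g$ indices equal to $\nu<k$. Consider a run and a time $t\le T_\nu(n)$ at which $H_{\nu,t}$ has full column rank. Let $q\ge0$ be an integer such that $q=0$ or $\mu^{q+1}-1\le k-\nu$.*

*Then some model in $\mathcal F(g,k)$, of lag $k$ and order $n'$, has a run with the same data at time $t$ and at least $gq+1$ batch starts strictly between $t$ and $T_k(n')$.*

*Proof.* Form the list $\mu^q-1,\mu^{q-1}-1,\dots,\mu-1$, repeat each entry $g$ times, and append one zero. For each entry $\beta$ in turn, we raise one output to index $k-\beta$, taking the outputs $1,\dots,g$ cyclically. Before each step, the current model and time will satisfy:

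- the lag is $k-b$ with $b\ge1$, and $t\le T_k(n)-b-1$;
- $H_{k-\beta-1,t}$ has full column rank.

Both conditions hold initially, because $T_\nu(n)=T_k(n)-(m+1)b$ and $\beta<k-\nu$.

Lemma 10 gives $t':=t^+\le T_k(n)$. By Lemma 9, $H_{k,t'}$ has full column rank. For $k-b-1\le l\le k$, the outputs at positions above $l$ are determined by earlier entries and the inputs. Hence $\operatorname{rank}H_{k,t'}\le\operatorname{rank}H_{l,t'}+(k-l)m$, and so
$$\dim\ker H_{l,t'}\le(m+1)(k-l).\tag{7}$$

Let $\beta'\le\beta$ be the next entry of the list. Apply Lemma 11 with $j=k-\beta$ and $l=k-\beta'-1$. The order increases by some $\Delta\ge(\mu-1)(\beta+1)$.

We have $\Delta\ge(m+1)(\beta'+1)$. For $g>1$ this is immediate, and for $g=1$ it follows from $\beta+1=(m+1)(\beta'+1)$. By (7), the new $H_{l,t'}$ has full column rank. The new lag is $k-\beta$, and
$$t'\le T_k(n+\Delta)-\beta-1.$$
So both conditions hold at time $t'$.

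The first $t'$ samples of the new trajectory belong to a run of the new model, since the inputs before $t'$ were fixed at time $t$. In this run a batch starts at $t'$, and we continue with it.

For the last entry $\beta=0$, apply Lemma 10 and then Lemma 11 with $j=l=k$. The order increases, so $t'<T_k(n')$. Each of the $gq+1$ steps has produced one batch start, and later steps preserve it. ∎

**Theorem 13.**

*(a) For all $m$ and $p$, $\ \mathcal B\ge1+\lfloor\log_{m+1}(K+1)\rfloor$.*

*(b) If $N\ge pL$, then $\mathcal B\ge2+p\big(\lfloor\log_{m+2}(L+1)\rfloor-1\big)$.*

*(c) If $p\ge3$, then $\mathcal B\ge2+\min(L,\lfloor N/2\rfloor)-\lceil N/p\rceil$.*

*Proof.* We may assume that the bound in question exceeds one. For (a) and (b), apply Lemma 12 to the model $y=0$ at $t=0$, with the largest permitted $q$. Use the critical pairs $(1,K)$ and $(p,L)$, respectively.

For (c), start at $t=0$ with the model
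$$y_1(\tau+\nu)=u_1(\tau),\qquad y_2=\dots=y_p=0,\qquad \nu=\lceil N/p\rceil-1.$$
Apply Lemma 12 with $g=1$ and $q=0$ successively for $k=\lceil N/p\rceil,\dots,\min(L,\lfloor N/2\rfloor)$. After the step for $k$, the model has order and lag $k$. Continue from time $T_k(k)$, where Lemma 9 supplies the rank hypothesis for the next step. Each value of $k$ contributes one batch start.

In all three cases the starts precede the time $T$ of the final model, because that model has $L^a\ge k$. Adding the batch that starts at time zero gives the bounds. ∎

We can now state the main result.

**Theorem 14.**

*(a) For fixed $m$ and $p$, uniformly in $L,N\ge1$,*
$$\mathcal B=\begin{cases}\Theta\big(\log(K+1)\big)&\text{if }p\le2,\\[2pt] \Theta\big(\log(K+1)+K-k_0\big)&\text{if }p\ge3.\end{cases}$$

*(b) If $m=p=1$, then $1+\lfloor\log_2(K+1)\rfloor\le\mathcal B\le1+\lceil\log_2(K+1)\rceil$.*

*(c) If $N\ge pL$ and $L\ge(m+2)^2$, then $\mathcal B=\Theta(p\log L)$, with constants depending only on $m$.*

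*Proof.* Combine Theorems 6, 7 and 13. Only the lower bound of order $K-k_0$ for $p\ge3$ needs comment. If $K>k_0$, then $k_0=\lceil N/p\rceil$. For $L\le N/2$, Theorem 13(c) gives $\mathcal B\ge K-k_0$. For $L>N/2$, it gives $\mathcal B\ge N/6\ge(K-k_0)/6$. ∎

## 7. Illustrative examples

### 7.1. A batch of two inputs

Let $m=p=1$ and $L=N=3$. The design of Theorem 7(a) uses batches of lengths $7,2,1$. By Theorem 14(b), no shortest design has cost two.

Suppose the first batch is $u=(0,0,0,1,0,0,0)$, with response $y=(1,0,0,0,0,1,0)$. The last column of $M_0$ is independent for every $u(7)$. With the input rows listed first,
$$M_1=\begin{bmatrix}0&0&0&1&0&0\\0&0&1&0&0&0\\0&1&0&0&0&u(7)\\1&0&0&0&u(7)&u(8)\\1&0&0&0&0&1\\0&0&0&0&1&0\end{bmatrix},\qquad|\det M_1|=|u(8)-1|.$$
Thus every second batch with $u(8)\ne1$ increases the rank twice, whatever $y(7)$ turns out to be. The choice $u(8)=1$ wastes a sample on the system $y(t+2)=u(t)$, which explains the data.

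For $L=N=1023$, the batch lengths are $2047,512,256,\dots,1$. These eleven batches are optimal, and $T$ can be as large as $3070$.

### 7.2. The third output

For $m=1$ and $L=60000$, the theorems give the following bounds.

| Outputs $p$ | Order bound $N$ | Batches $\mathcal B$ |
|---|---|---|
| 1 | 60000 | 16 or 17 |
| 2 | 60000 | at most 1203 |
| 3 | 60000 | at least 10002 |
| 3 | 180000 | at most 528 |

The last two rows show that stronger prior knowledge can increase the need for feedback. It shortens $T$ for some systems, and a shortest design must meet that earlier deadline as long as such a system remains consistent with the data.

## 8. Comparison to previous work

Viewed as a batch design, the procedure of [4] uses $T-m+1$ batches. Theorems 6 and 7(b) reach the same length with logarithmically many batches when $p\le2$ or $N\ge pL$, for fixed $m$ and $p$. For fixed $m$, fixed $p\ge3$ and $L=N$, Theorem 13(c) shows that the worst-case number of batches in [4] is already optimal up to a constant factor.

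The fixed-depth length of [2] is always cheap in feedback. Execute Lines 1 and 2 of BatchExperiment with $k=K$. By Lemmas 3(c) and 5, this gives informative data of length $T_K(n)\le T_L(n)$ in at most $2+\kappa\ln(2K+2)$ batches. The length exceeds $T$ by at most $(m+1)(K-k_0)$. For $p\ge3$, it is the removal of this excess that causes the linear term.

It is remarked in [4] that random inputs, combined with the stopping rule, succeed with high probability on a given system. This is consistent with Theorem 13, which concerns designs that must succeed on every admissible system and from every initial state.

## 9. Conclusions

We have determined how many open-loop batches a deterministic design needs to guarantee the shortest experiment from exact data, up to factors depending on the numbers of inputs and outputs. Logarithmically many suffice for one or two outputs, or when only the lag is bounded. With three or more outputs, two outputs that have remained zero can keep a whole interval of depths in play, and each of these depths forces a new batch. The sharp constants for multivariable systems, and the remaining gap of one batch in the scalar case, are left open.
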